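\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title[A sharp reverse min-entropy inequality in the plane]{A sharp reverse min-entropy inequality for i.i.d. log-concave random vectors in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that $h_\infty(X+Y)\leq h_\infty(X)+2$ for i.i.d. log-concave random vectors $X,Y$ in $\R^2$, with equality exactly for invertible affine images of a pair of independent exponential random variables. The validity of the corresponding bound in all dimensions is shown to be equivalent to a Rogers--Shephard type inequality for polar bodies, which we establish in the plane. The proofs rest on order intervals of convex cones and on inscribed hexagons.
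\end{abstract}

\maketitle

\section{Introduction}

For a random vector $X$ in $\R^d$ with density $f$, the \textit{R\'enyi entropy} of order $p\in(0,1)\cup(1,\infty)$ is
$$
h_p(X)=\frac{1}{1-p}\log\int_{\R^d}f(x)^p\,dx.
$$
Letting $p\to1$ gives the differential entropy $h(X)=-\int f\log f$, and letting $p\to\infty$ gives the \textit{min-entropy} $h_\infty(X)=-\log\|f\|_\infty$. By the entropy power inequality of Shannon \cite{Sha48} and Stam \cite{Sta59}, adding an independent copy raises the differential entropy by at least $\frac d2\log2$, and Gaussian vectors attain this value.

Bounds in the opposite direction require some convexity. We call $X$ \textit{log-concave} if it has a density $f=e^{-V}$ with $V:\R^d\to\R\cup\{\infty\}$ convex, and we always use the upper semicontinuous version of $f$. Bobkov and Madiman \cite{BM12} reversed the entropy power inequality in this class, up to a constant and after volume preserving linear maps. When the summands are independent and identically distributed (i.i.d.), no such maps are needed and one can ask for the best constant. The expected extremizers are the \textit{exponential random vectors}, by which we mean invertible affine images of a vector with density $e^{-(x_1+\cdots+x_d)}\one_{\R_+^d}(x)$. For the min-entropy, the question takes the following form (see \cite{FL25} and Section 3 of \cite{FL26}).

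\begin{conj}[Folklore]\label{conj:main}
If $X$ and $Y$ are i.i.d. log-concave random vectors in $\R^d$, then
\begin{equation}\label{eq:conj}
h_\infty(X+Y)\leq h_\infty(X)+d.
\end{equation}
\end{conj}

Exponential random vectors give equality in \eqref{eq:conj}. Fu and Li \cite{FL25} proved the case $d=1$, in a stronger form that allows different distributions, and left the multi-dimensional case open. Their argument uses decreasing rearrangement and depends on superlevel sets being intervals. Ky and Dang \cite{KD27} have since settled the analogous problem for differential entropy, also on the line. For $d\geq2$, the best general bound that we know of is $d\log(27/8)$, due to Fu and Li \cite{FL26}; in the plane it equals $2.43\ldots$. They also showed that the best bound linear in $d$ is determined by the exponential rate of the K\"ovner--Besicovitch measure of symmetry $\max_z|K\cap(z-K)|/|K|$ of convex bodies. That correspondence passes through tensor powers, so it does not identify the best constant in a fixed dimension.

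We settle Conjecture \ref{conj:main} in the plane, together with its equality cases and a pointwise refinement.

\begin{thm}\label{thm:main}
Let $X$ and $Y$ be i.i.d. log-concave random vectors in $\R^2$ with density $f$. Then
\begin{equation}\label{eq:main}
h_\infty(X+Y)\leq h_\infty(X)+2,
\end{equation}
and equality holds if and only if $X$ is an exponential random vector. Moreover,
\begin{equation}\label{eq:pointwise}
(f\ast f)(x+\E X)\geq e^{-2}f(x)\qquad\text{for all }x\in\R^2.
\end{equation}
\end{thm}

\begin{rmk}
The proof has two parts. The first works in every dimension and bounds the min-entropy increment by an affine invariant of a single superlevel set of $f$ (Theorem \ref{thm:level}). It yields \eqref{eq:conj} for every $d$ when the superlevel sets are simplices or are centrally symmetric, possibly about different centers. The second part is the sharp lower bound for this invariant in the plane (Theorem \ref{thm:planar}). We do not prove \eqref{eq:conj} for general log-concave vectors when $d\geq3$, and we do not treat summands with different distributions.
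\end{rmk}

Sharp bounds for $X-Y$ are known in all dimensions and are tied to the Rogers--Shephard inequality; see \cite{MT21} and the account in \cite{Pan27}. It turns out that Conjecture \ref{conj:main} is tied to a Rogers--Shephard type inequality for polar bodies. For a convex body $P\subset\R^d$, let $P^*$ be the body of least volume among the polars $(P-s)^\circ$, $s\in\inte P$. Consider the inequality
\begin{equation}\label{eq:polarRS}
|(P-P)^\circ|\geq\frac{d!}{(d+1)^d}\,|P^*|.
\end{equation}
Non-sharp estimates of this kind follow from the work of Milman and Pajor \cite{MP00}; see also \cite{AG19}. In Section \ref{sec:bodies} we prove \eqref{eq:polarRS} for $d=2$, with equality only for triangles. We also show that if \eqref{eq:polarRS} holds for all convex bodies in $\R^d$, then Conjecture \ref{conj:main} holds in $\R^d$, while the conjecture in $\R^{d+1}$ implies \eqref{eq:polarRS} in $\R^d$.

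\section{Order intervals and inscribed hexagons}

This section collects the geometric preliminaries. We write $|A|$ for the Lebesgue measure of $A$ in the relevant dimension. A \textit{convex body} is a compact convex set with nonempty interior. If a convex body $K$ contains the origin, possibly on its boundary, its \textit{gauge} is
$$
\|x\|_K=\inf\{t>0:x\in tK\}\in[0,\infty].
$$
The gauge is subadditive and positively homogeneous, and $\{\|\cdot\|_K\leq t\}=tK$ for $t\geq0$. It need not be even. If $0\in\inte P$, then the gauge of the polar body $P^\circ$ is the support function $h_P$.

\subsection{Order intervals}

To a convex body $K\subset\R^d$ we attach the cone
$$
C_K=\{(x,t)\in\R^d\times\R:t\geq0,\ x\in tK\}
$$
and the function
$$
v_K(q)=|C_K\cap(q-C_K)|=(\one_{C_K}\ast\one_{C_K})(q),\qquad q\in\R^{d+1}.
$$
Thus $v_K(q)$ is the volume of the interval between $0$ and $q$ for the order defined by $C_K$. This self-convolution of a cone was considered by Klartag \cite{Kla18}.

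\begin{prop}\label{prop:v}
Let $K\subset\R^d$ be a convex body.
\begin{enumerate}
\item The function $v_K$ is continuous, log-concave, positively homogeneous of degree $d+1$, and positive exactly on $\inte C_K$.
\item If $A$ is an invertible matrix and $b,m\in\R^d$, then $v_{AK+b}(Am+b,1)=|\det A|\,v_K(m,1)$.
\item If $0\in K$, then
\begin{equation}\label{eq:v-fiber}
v_K(z,s)=\int_{\R^d}\big(s-\|x\|_K-\|z-x\|_K\big)_+\,dx.
\end{equation}
\item If $0\in\inte K$ and $P=K^\circ$, then
\begin{equation}\label{eq:v-polar}
(d+1)\,v_K(0,1)=\big|\{x:\|x\|_K+\|-x\|_K\leq1\}\big|=|(P-P)^\circ|.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
On a half-space $\{t\leq T\}$, the function $v_K$ agrees with the self-convolution of the indicator of the compact set $C_K\cap\{t\leq T\}$, so it is continuous. Log-concavity follows from Pr\'ekopa's theorem, and homogeneity is clear. If $q\in\inte C_K$, then $q/2$ is interior to both $C_K$ and $q-C_K$. Conversely, if $p$ is interior to both, then $q=p+(q-p)\in\inte C_K$. This proves (1).

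For (2), apply the linear map $(x,t)\mapsto(Ax+tb,t)$, which sends $C_K$ onto $C_{AK+b}$. For (3), note that $(x,t)$ lies in $C_K\cap((z,s)-C_K)$ exactly when $\|x\|_K\leq t\leq s-\|z-x\|_K$. For (4), we have $\|x\|_K+\|-x\|_K=h_{P-P}(x)$, which is the gauge of $D=(P-P)^\circ$. By \eqref{eq:v-fiber}, $v_K(0,1)=\int_0^1|tD|\,dt=|D|/(d+1)$.
\end{proof}

By Proposition \ref{prop:v}, the function $v_K(\cdot,1)$ attains its maximum at an interior point of $K$, and
\begin{equation}\label{eq:sigma}
\sigma(K)=\frac{(d+1)^{d+1}}{d!\,|K|}\max_{m\in\R^d}v_K(m,1)
\end{equation}
is an affine invariant. In view of \eqref{eq:v-polar}, it compares $|K|$ with the volume of Firey's harmonic mean \cite{Fir61} of $K-m$ and $m-K$, for the best center $m$.

\begin{prop}\label{prop:sigma}
Let $K\subset\R^d$ be a convex body.
\begin{enumerate}
\item If $K$ is centrally symmetric, then $\sigma(K)\geq(d+1)^d/(2^dd!)\geq1$.
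\item If $d\geq2$ and $K$ is a pyramid with base $B$, then $\sigma(K)=\sigma(B)$.
\item If $K$ is a simplex, then $\sigma(K)=1$.
\end{enumerate}
\end{prop}

\begin{proof}
If $K=-K$, the set in \eqref{eq:v-polar} is $K/2$. Together with the inequality $d!\leq((d+1)/2)^d$ between the geometric and arithmetic means, this gives (1).

For (2), we may assume that $B\subset\R^{d-1}$ and $K=C_B\cap\{t\leq1\}$, so that $|K|=|B|/d$. The shear $(x,t,s)\mapsto(x,t,s-t)$ maps $C_K$ onto $C_B\times\R_+$. Hence, for $0<t<1$,
$$
v_K((x,t),1)=(1-t)\,v_B(x,t)=(1-t)\,t^d\,v_B(x/t,1).
$$
The maximum of $(1-t)t^d$ is $d^d/(d+1)^{d+1}$. Substituting this in \eqref{eq:sigma} gives $\sigma(K)=\sigma(B)$.

Finally, $v_{[0,1]}(m,1)=m(1-m)$ for $m\in[0,1]$, so $\sigma([0,1])=1$. Now (3) follows from (2) by induction.
\end{proof}

\subsection{Inscribed hexagons}

Besicovitch used the following fact to prove that every planar convex body contains a centrally symmetric subset with at least $2/3$ of its area. We will use the same decomposition into six sectors for a different functional.

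\begin{prop}[\cite{Bes48}; see also \cite{Gru63}]\label{prop:hexagon}
For every convex body $K\subset\R^2$, there is an invertible affine image of a regular hexagon whose six vertices lie on the boundary of $K$.
\end{prop}

Place the origin at the center of such a hexagon, and list its vertices $w_i$ in cyclic order, with indices modulo $6$. Then $w_{i+3}=-w_i$, $w_{i-1}+w_{i+1}=w_i$, and $J=|\det(w_i,w_{i+1})|$ does not depend on $i$. Define
$$
\phi_i(t)=\|(1-t)w_i+tw_{i+1}\|_K,\qquad t\in[0,1].
$$

\begin{prop}\label{prop:sectors}
Each $\phi_i$ is convex and satisfies $\max\{t,1-t\}\leq\phi_i(t)\leq1$. Furthermore,
\begin{equation}\label{eq:areas}
|K|=\frac J2\sum_{i=1}^3\int_0^1\Big(\frac1{\phi_i^2}+\frac1{\phi_{i+3}^2}\Big)dt,\qquad
3\,v_K(0,1)=J\sum_{i=1}^3\int_0^1\frac{dt}{(\phi_i+\phi_{i+3})^2}.
\end{equation}
\end{prop}

\begin{proof}
Convexity and the upper bound are clear, since $\|w_i\|_K=1$. For $x=(1-t)w_i+tw_{i+1}$, we have $x+tw_{i-1}=w_i$ and $x+(1-t)w_{i+2}=w_{i+1}$. Subadditivity then gives $\|x\|_K\geq1-t$ and $\|x\|_K\geq t$.

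On the sector spanned by $w_i$ and $w_{i+1}$, the coordinates $r((1-t)w_i+tw_{i+1})$ have area element $Jr\,dr\,dt$. In this sector, $K$ is given by $r\leq1/\phi_i(t)$, and the set in \eqref{eq:v-polar} is given by $r\leq1/(\phi_i(t)+\phi_{i+3}(t))$. Summing over the six sectors yields \eqref{eq:areas}.
\end{proof}

\section{Main Results}

The invariant $\sigma$ enters through the following exact computation.

\begin{prop}\label{prop:cone}
Let $B\subset\R^d$ be a convex body, and let $X,Y$ be i.i.d. random vectors in $\R^{d+1}$ with density proportional to $e^{-t}\one_{C_B}(x,t)$. Then
$$
h_\infty(X+Y)=h_\infty(X)+d+1-\log\sigma(B).
$$
\end{prop}

\begin{proof}
The normalizing constant is $\int_0^\infty e^{-t}|tB|\,dt=d!\,|B|$. The density $f$ therefore satisfies $\|f\|_\infty=1/(d!\,|B|)$ and
$$
(f\ast f)(sm,s)=\frac{e^{-s}s^{d+1}\,v_B(m,1)}{(d!\,|B|)^2},\qquad s>0.
$$
The maximum over $s$ occurs at $s=d+1$. Maximizing over $m$ as well, we obtain $\|f\ast f\|_\infty=e^{-(d+1)}\sigma(B)\|f\|_\infty$.
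\end{proof}

For a general log-concave density, the same expression is an upper bound.

\begin{thm}\label{thm:level}
Let $X$ and $Y$ be i.i.d. log-concave random vectors in $\R^d$ with density $f$. Let $\lambda>0$ maximize $\lambda\,|\{f\geq\lambda\}|$, and put $K=\{f\geq\lambda\}$. Then $K$ is a convex body and
\begin{equation}\label{eq:level}
h_\infty(X+Y)\leq h_\infty(X)+d-\log\sigma(K).
\end{equation}
Equality holds if and only if, after a translation, $f$ is almost everywhere proportional to $e^{-\ell}\one_C$, where $C$ is a convex cone and $\ell$ is a linear function.
\end{thm}

To bound $(f\ast f)(z)$ from below, we restrict the convolution integral to a set $Z$ symmetric about $z/2$. This set should be large, and it should also be close on average to the mode of $f$. The next lemma meets both requirements without any loss for exponential vectors, wherever the mode lies in $K$.

\begin{lem}\label{lem:Z}
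Let $K\subset\R^d$ be a convex body containing the origin. There exist a convex body $Z$ and a point $z$ such that $Z=z-Z$, $\frac1dK\subseteq Z\subseteq K$, and
\begin{equation}\label{eq:Z}
|Z|=\frac{d!}{d^d}\,\sigma(K)\,|K|,\qquad\frac1{|Z|}\int_Z\|x\|_K\,dx=\frac12.
\end{equation}
\end{lem}

\begin{proof}
Let $m$ maximize $v_K(\cdot,1)$. Put $s_0=(d+1)/d$ and $z=s_0m$, and define
$$
\Phi(x)=\|x\|_K+\|z-x\|_K,\qquad Z=\{\Phi\leq s_0\}.
$$
The set $Z$ is compact and convex, and $Z=z-Z$. By \eqref{eq:v-fiber}, homogeneity, and the choice of $m$, we have for every $s>0$
$$
s|Z|-\int_Z\Phi\;\leq\;v_K(z,s)\;=\;s^{d+1}v_K(z/s,1)\;\leq\;s^{d+1}v_K(m,1).
$$
Both inequalities are equalities at $s=s_0$. The affine function of $s$ on the left is therefore tangent at $s_0$ to the function on the right. Comparing slopes gives
$$
|Z|=(d+1)s_0^d\,v_K(m,1)=\frac{d!}{d^d}\,\sigma(K)\,|K|>0.
$$
Comparing values gives $s_0|Z|-\int_Z\Phi=s_0|Z|/(d+1)$, that is, $\int_Z\Phi=|Z|$. By the symmetry of $Z$, we have $\int_Z\Phi=2\int_Z\|x\|_K\,dx$. This proves \eqref{eq:Z}.

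It remains to check the inclusions. Subadditivity gives $\|z\|_K\leq\Phi$ everywhere, and the average of $\Phi$ over $Z$ is $1$. Hence $s_0m=z\in K$. This argument used only that $K$ contains the origin and that $m$ is a maximizer. By Proposition \ref{prop:v}(2), it applies to $K-a$ and $m-a$ for every $a\in K$. Thus $s_0(m-a)\in K-a$, which means $z-a/d\in K$. We conclude that
\begin{equation}\label{eq:radon}
z-\tfrac1dK\subseteq K.
\end{equation}
If $x\in\frac1dK$, then \eqref{eq:radon} gives $\Phi(x)\leq\frac1d+1$, so $x\in Z$. If $x\in Z$, then $\|x\|_K\leq1$ or $\|z-x\|_K\leq\frac1d$. In the second case \eqref{eq:radon} gives $x\in K$, so $x\in K$ in both cases.
\end{proof}

We also need to compare the integral of a log-concave function with its best superlevel set. A comparison of this kind, with a loss that is then removed by tensorization, is used in \cite{FL26}. Here we need the sharp form.

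\begin{lem}\label{lem:layer}
Let $V:\R^d\to[0,\infty]$ be convex and lower semicontinuous, with $V(0)=0$ and $0<\int e^{-V}<\infty$. Put $K_c=\{V\leq c\}$. The function $e^{-c}|K_c|$ attains its maximum on $[0,\infty)$, and every maximizer $c_0$ satisfies
\begin{equation}\label{eq:layer}
\int_{\R^d}e^{-V}\leq\frac{d!\,e^d}{d^d}\,e^{-c_0}|K_{c_0}|.
\end{equation}
If equality holds, then $c_0=d$ and $V=d\,\|\cdot\|_{K_d}$.
\end{lem}

\begin{proof}
The sets $K_c$ are compact and convex, and they have nonempty interior for $c>0$. By the convexity of $V$ and the Brunn--Minkowski inequality, $\rho(c)=|K_c|^{1/d}$ is concave on $[0,\infty)$. It is continuous at $0$ because $K_0=\bigcap_{c>0}K_c$, and it grows at most linearly. Hence a maximizer $c_0$ exists, and $\rho(c_0)>0$.

The concave function $\rho$ lies below $\rho(c_0)e^{(c-c_0)/d}$ and touches it at $c_0$. So its right derivative at $c_0$ is at most $\rho(c_0)/d$, and if $c_0>0$, its left derivative is at least $\rho(c_0)/d$. It follows that
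\begin{equation}\label{eq:tangent}
\rho(c)\leq\rho(c_0)\,\frac{c+d-c_0}{d}\qquad\text{for all }c\geq0.
\end{equation}
Taking $c=0$ shows that $c_0\leq d$. The layer-cake formula and \eqref{eq:tangent} give
$$
\int_{\R^d}e^{-V}=\int_0^\infty e^{-c}\rho(c)^d\,dc\leq\frac{e^{d-c_0}|K_{c_0}|}{d^d}\int_{d-c_0}^\infty s^de^{-s}\,ds.
$$
The last integral is at most $d!$, which proves \eqref{eq:layer}.

Equality forces $c_0=d$ and $\rho(c)=c\rho(d)/d$ for all $c$. For $0<c<c'$, convexity gives $(c/c')K_{c'}\subseteq K_c$. These convex bodies then have equal volumes, so they coincide. Thus $K_c=(c/d)K_d$ for all $c>0$, that is, $V=d\,\|\cdot\|_{K_d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
After a translation, we write $f=\|f\|_\infty\,g$, where $g=e^{-V}$ and $V$ is as in Lemma \ref{lem:layer}. Then $K=K_{c_0}$ for a maximizer $c_0$. This set contains the origin and has positive volume, so it is a convex body. Since $\|f\|_\infty=1/\int g$, inequality \eqref{eq:level} is equivalent to
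$$
\|g\ast g\|_\infty\geq e^{-d}\sigma(K)\int g.
$$
Every $x\in K$ can be written as $\|x\|_K\,x'$ with $x'\in K$. Convexity and $V(0)=0$ then give $V(x)\leq c_0\|x\|_K$ on $K$. Take $Z$ and $z$ from Lemma \ref{lem:Z}. Since $Z=z-Z\subseteq K$, we obtain
\begin{align}
(g\ast g)(z)&\geq\int_Z\exp\big(-c_0\|x\|_K-c_0\|z-x\|_K\big)\,dx\notag\\
&\geq e^{-c_0}|Z|\label{eq:jensen}\\
&=\frac{d!}{d^d}\,\sigma(K)\,e^{-c_0}|K|\;\geq\;e^{-d}\sigma(K)\int g.\notag
\end{align}
Here \eqref{eq:jensen} is Jensen's inequality combined with \eqref{eq:Z}, and the last step is \eqref{eq:layer}. As $g\ast g$ is continuous, this proves \eqref{eq:level}.

Suppose that equality holds. By Lemma \ref{lem:layer}, we have $c_0=d$ and $V=d\,\|\cdot\|_K$. Equality in \eqref{eq:jensen} then forces $\|x\|_K+\|z-x\|_K=1$ almost everywhere on $Z$, hence everywhere on $\inte Z$. Both summands are convex, so both are affine on $\inte Z$, which contains $\frac1d\inte K$. By homogeneity, $V$ is linear on the convex cone generated by $\inte K$. This cone differs from $\{V<\infty\}$ by a null set, so $f$ has the stated form.

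Conversely, suppose that $f$ has this form. If $d=1$, then $X$ is exponential and $\sigma(K)=1$, so equality holds. Let $d\geq2$. We may take $C$ to be closed. The superlevel sets of $f$ are compact, so $\ell>0$ on $C\setminus\{0\}$. After an invertible linear map, $\ell$ is the last coordinate and $C=C_B$ for a convex body $B\subset\R^{d-1}$. Then $K$ is a pyramid over a copy of $B$, and equality follows from Propositions \ref{prop:sigma}(2) and \ref{prop:cone}.
\end{proof}

\begin{rmk}
By Proposition \ref{prop:sigma}, inequality \eqref{eq:conj} holds in $\R^d$ whenever the set $K$ in Theorem \ref{thm:level} is centrally symmetric or is a simplex. For $d=1$, this recovers the i.i.d. case of the theorem of Fu and Li \cite{FL25} without rearrangement.
\end{rmk}

We now turn to the plane.

\begin{thm}\label{thm:planar}
Every convex body $K\subset\R^2$ satisfies $\sigma(K)\geq1$. Equality holds if and only if $K$ is a triangle.
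\end{thm}

The three pairs of opposite sectors in \eqref{eq:areas} can be treated separately. The integrand below takes both signs, and convexity is what controls its integral.

\begin{lem}\label{lem:sector}
Let $\phi,\psi$ be convex functions on $[0,1]$ such that $\phi(t)$ and $\psi(t)$ lie between $\max\{t,1-t\}$ and $1$ for all $t$. Then
\begin{equation}\label{eq:sector}
\int_0^1\Big(\frac9{(\phi+\psi)^2}-\frac1{\phi^2}-\frac1{\psi^2}\Big)dt\geq0.
\end{equation}
If equality holds, then one of the two functions is identically $1$ and the other is $\max\{t,1-t\}$.
\end{lem}

\begin{proof}
Write $G(u,w)=9(u+w)^{-2}-u^{-2}-w^{-2}$ and $H(u)=G(u,1)$. For $0<u\leq w$, we have
$$
\partial_wG(u,w)=-\frac{18}{(u+w)^3}+\frac2{w^3}\leq-\frac1{4w^3}<0.
$$
Since $G$ is symmetric, this gives
\begin{equation}\label{eq:G-H}
G(\phi,\psi)\geq H(\min\{\phi,\psi\}),
\end{equation}
with equality only where $\max\{\phi,\psi\}=1$. For $0<u\leq1$, the bound $1+u\geq2u$ shows that
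$$
H''(u)=\frac{54}{(1+u)^4}-\frac6{u^4}<0.
$$
Direct calculation gives $H(1)=\frac14$, $H'(1)=-\frac14$, $H(\frac12)=-1$, and
\begin{equation}\label{eq:H-int}
\int_{1/2}^1H(u)\,du=\Big[-\frac9{1+u}+\frac1u-u\Big]_{1/2}^1=0.
\end{equation}

The hypotheses are invariant under $t\mapsto1-t$, so it is enough to show that the integral over $[0,\frac12]$ is nonnegative. For $0<t\leq\frac12$, put
$$
\theta(t)=1+\min\Big\{\frac{\phi(t)-1}t,\frac{\psi(t)-1}t\Big\}\in[0,1].
$$
The function $\theta$ is nondecreasing, because $\phi$ and $\psi$ are convex and equal $1$ at $0$. Moreover, $\min\{\phi,\psi\}=(1-\theta)(1-t)+\theta$. By \eqref{eq:G-H} and the concavity of $H$,
$$
G(\phi(t),\psi(t))\geq H(1-t)+\theta(t)k(t),\qquad\text{where }k(t)=H(1)-H(1-t).
$$
The function $k$ is strictly convex, with $k(0)=0$, $k'(0)<0$ and $k(\frac12)>0$. So there is $t_0\in(0,\frac12)$ such that $k<0$ on $(0,t_0)$ and $k>0$ on $(t_0,\frac12]$. By \eqref{eq:H-int}, we have $\int_0^{1/2}k=\frac18$, and therefore
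$$
\int_0^{1/2}G(\phi,\psi)\,dt\geq\int_0^{1/2}\theta k\,dt=\int_0^{1/2}(\theta-\theta(t_0))\,k\,dt+\frac{\theta(t_0)}8\geq0.
$$
This proves \eqref{eq:sector}.

If equality holds, then $\theta=\theta(t_0)=0$ almost everywhere and \eqref{eq:G-H} is an equality almost everywhere. The same applies on $[\frac12,1]$. By continuity, $\min\{\phi,\psi\}=\max\{t,1-t\}$ and $\max\{\phi,\psi\}=1$ on $[0,1]$. One of the functions equals $1$ at $t=\frac12$. Being convex and at most $1$, it is identically $1$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
Place the origin at the center of a hexagon given by Proposition \ref{prop:hexagon}. By \eqref{eq:sigma}, Proposition \ref{prop:sectors} and Lemma \ref{lem:sector},
$$
(\sigma(K)-1)|K|\geq\frac{27}2v_K(0,1)-|K|=\frac J2\sum_{i=1}^3\int_0^1G(\phi_i,\phi_{i+3})\,dt\geq0.
$$
Suppose that $\sigma(K)=1$. Call the index $i$ \textit{full} if $\phi_i(t)=\max\{t,1-t\}$. By Lemma \ref{lem:sector}, exactly one of $i$ and $i+3$ is full, and the function belonging to the other index is identically $1$. If $i$ is full, then $\|w_i+w_{i+1}\|_K=1$. Two consecutive indices $i-1$ and $i$ cannot both be full, since this would give
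$$
3=\|3w_i\|_K\leq\|w_{i-1}+w_i\|_K+\|w_i+w_{i+1}\|_K=2.
$$
So the full indices alternate, and we may assume that they are $1,3,5$. The gauge of $K$ is now determined in every sector, and it is the gauge of the triangle with vertices $w_1+w_2$, $w_3+w_4$ and $w_5+w_6$. The converse is Proposition \ref{prop:sigma}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Inequality \eqref{eq:main} follows from Theorems \ref{thm:level} and \ref{thm:planar}. Equality in \eqref{eq:main} forces equality in \eqref{eq:level}. As seen in the proof of Theorem \ref{thm:level}, an invertible affine image of $X$ then has density proportional to $e^{-t}\one_{C_B}$ for a segment $B$. So $X$ is an exponential random vector. Conversely, the self-convolution of $e^{-x_1-x_2}\one_{\R_+^2}$ is $x_1x_2e^{-x_1-x_2}\one_{\R_+^2}$, whose maximum is $e^{-2}$.

To prove \eqref{eq:pointwise}, we use \eqref{eq:main} in its homogeneous form: every integrable log-concave function $g$ on $\R^2$ satisfies
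\begin{equation}\label{eq:homog}
\|g\ast g\|_\infty\geq e^{-2}\|g\|_\infty\|g\|_1.
\end{equation}
Fix $x$ with $f(x)>0$, and put $F=f\ast f$ and $z_0=x+\E X$. The mean $\E X$ is interior to the convex set $\{f>0\}$, and hence so is $z_0/2$. Thus the continuous log-concave function $F$ is positive near $z_0$. Taking a supergradient of $\log F$ at $z_0$, we find $y\in\R^2$ such that
$$
F(z)e^{\langle y,z\rangle}\leq F(z_0)e^{\langle y,z_0\rangle}\qquad\text{for all }z\in\R^2.
$$
For $R>|x|$, let $g_R$ be the restriction of $fe^{\langle y,\cdot\rangle}$ to the disk of radius $R$ about the origin. Then $g_R\ast g_R\leq Fe^{\langle y,\cdot\rangle}$ and $\|g_R\|_\infty\geq f(x)e^{\langle y,x\rangle}$. We apply \eqref{eq:homog} to $g_R$, let $R\to\infty$, and use Jensen's inequality to get
$$
F(z_0)e^{\langle y,z_0\rangle}\geq e^{-2}f(x)e^{\langle y,x\rangle}\,\E e^{\langle y,X\rangle}\geq e^{-2}f(x)e^{\langle y,z_0\rangle}.
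$$
This is \eqref{eq:pointwise}.
\end{proof}

\begin{rmk}
For the discrete min-entropy $H_\infty$, Fu and Li \cite{FL25} also proved that $H_\infty(X+Y)<H_\infty(X)+1$ when $X,Y$ are i.i.d. with a monotone log-concave mass function on $\Z$. On $\Z^2$, no constant works for mass functions that are restrictions of log-concave functions. For an integer $n\geq2$, let $g(x)=n^{-x_2}$ on the lattice points of the triangle with vertices $(0,0)$, $(0,1)$ and $(n^2-1,1)$, and let $g=0$ elsewhere. Then $\sum g=n+1$ and $\max g=1$. The maxima of $g\ast g$ on the lines $x_2=0,1,2$ are $1$, $2/n$ and $1$, respectively. Hence the mass function $g/(n+1)$ gives $H_\infty(X+Y)-H_\infty(X)=\log(n+1)$.
\end{rmk}

\section{Analogs for Convex Bodies}\label{sec:bodies}

For a convex body $P\subset\R^d$, the volume $|(P-s)^\circ|$ has a unique minimizer $s\in\inte P$, the Santal\'o point. It is characterized by the property that $(P-s)^\circ$ has its centroid at the origin (see \cite{Sch14}, Section 10.5). Recall that $P^*$ denotes the polar body at this point. We write
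$$
\gamma(P)=\frac{(d+1)^d}{d!}\cdot\frac{|(P-P)^\circ|}{|P^*|},
$$
so that \eqref{eq:polarRS} reads $\gamma(P)\geq1$.

\begin{lem}\label{lem:duality}
For every convex body $P\subset\R^d$, there exists $s\in\inte P$ such that
$$
\sigma\big((P-s)^\circ\big)\leq\gamma(P)\leq\sigma(P^*).
$$
Consequently, $\inf_P\gamma(P)=\inf_K\sigma(K)$, where both infima are over convex bodies in $\R^d$.
\end{lem}

\begin{proof}
The difference body $P-P$ does not change when $P$ is translated. So \eqref{eq:v-polar}, applied to $P^*$, gives the upper bound.

For the lower bound, assume that $0\in\inte P$. Write $C=C_{P^\circ}=\{(x,t):h_P(x)\leq t\}$, $v=v_{P^\circ}$ and $q=(0,1)$. The concave function $\log v$ has a supergradient at $q$. By homogeneity, its last coordinate is $d+1$. Hence there is $s\in\R^d$ such that
\begin{equation}\label{eq:supergrad}
\log v(x,t)\leq\log v(q)+(d+1)\big(t-\langle s,x\rangle-1\big)\qquad\text{for all }(x,t).
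\end{equation}
Let $x\neq0$ and $w=(x,h_P(x))\in C$. For $r>0$, the set $C\cap(q+rw-C)$ contains the Minkowski sum of $C\cap(q-C)$ and the segment $[0,rw]$. So $v(q+rw)\to\infty$ as $r\to\infty$, and \eqref{eq:supergrad} forces $h_P(x)>\langle s,x\rangle$. This shows that $s\in\inte P$.

Put $K=(P-s)^\circ$. The shear $(x,t)\mapsto(x,t-\langle s,x\rangle)$ preserves volume, fixes $q$, and maps $C$ onto $C_K$. By \eqref{eq:supergrad}, for every $m\in\R^d$,
$$
v_K(m,1)=v(m,1+\langle s,m\rangle)\leq v(q)=v_K(0,1).
$$
Thus the maximum in \eqref{eq:sigma} is attained at the origin. By \eqref{eq:v-polar} and $|K|\geq|P^*|$,
$$
\sigma(K)=\frac{(d+1)^d}{d!}\cdot\frac{|(P-P)^\circ|}{|K|}\leq\gamma(P).
$$
Finally, every convex body $K$ with centroid at the origin equals $P^*$ for $P=K^\circ$. Together with the two bounds, this shows that the infima agree.
\end{proof}

\begin{thm}\label{thm:polar}
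Every convex body $P\subset\R^2$ satisfies
$$
|(P-P)^\circ|\geq\frac29\,|P^*|.
$$
Equality holds if and only if $P$ is a triangle.
\end{thm}

\begin{proof}
With $s$ as in Lemma \ref{lem:duality}, Theorem \ref{thm:planar} gives $\gamma(P)\geq\sigma((P-s)^\circ)\geq1$. If $\gamma(P)=1$, then $(P-s)^\circ$ is a triangle, and so is $P$. If $P$ is a triangle, then $P^*$ is a triangle and $\gamma(P)\leq\sigma(P^*)=1$.
\end{proof}

\begin{rmk}
Stewart \cite{Ste58} proved that $|K\cap(-K)|\geq\frac23|K|$ for planar convex bodies with centroid at the origin. Since $(P-P)^\circ\supseteq\frac12(P^*\cap(-P^*))$, this gives the weaker constant $1/6$ in Theorem \ref{thm:polar}. Combined with Mahler's inequality $|P||P^*|\geq27/4$ \cite{Mah39}, Theorem \ref{thm:polar} implies Eggleston's inequality $|P||(P-P)^\circ|\geq3/2$ \cite{Egg61}.
\end{rmk}

Our last result locates the best entropic and geometric constants relative to each other in every dimension. It is a fixed-dimensional counterpart of the correspondence between exponential rates in \cite{FL26}.

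\begin{thm}\label{thm:interlace}
Let $\Gamma_d$ be the supremum of $h_\infty(X+Y)-h_\infty(X)-d$ over i.i.d. log-concave random vectors in $\R^d$. Let $\kappa_d$ be the infimum of $\gamma(P)$ over convex bodies in $\R^d$. Then, for every $d\geq1$,
$$
0\leq\Gamma_d\leq-\log\kappa_d\leq\Gamma_{d+1}.
$$
In particular, Conjecture \ref{conj:main} holds in all dimensions if and only if \eqref{eq:polarRS} holds for all convex bodies in all dimensions.
\end{thm}

\begin{proof}
Exponential random vectors give $\Gamma_d\geq0$. By Lemma \ref{lem:duality}, $\kappa_d=\inf_K\sigma(K)$. The second inequality now follows from Theorem \ref{thm:level}, and the third from Proposition \ref{prop:cone}.
\end{proof}

\begin{rmk}
Theorem \ref{thm:polar} says that $\kappa_2=1$, and hence $\Gamma_2=0$. In $\R^3$, Proposition \ref{prop:sigma}(2) and Theorems \ref{thm:level} and \ref{thm:planar} give \eqref{eq:conj} whenever the set $K$ in Theorem \ref{thm:level} is a pyramid. This includes every log-affine density on a convex cone in $\R^3$. The full three-dimensional case would follow from $\kappa_3=1$, which we leave open.
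\end{rmk}

\end{document}
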